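# MINIMAX BIAS AND TAIL BEHAVIOR OF MULTIVARIATE MONOTONE LOCATION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

SUMMARY. A location estimator in $\mathbf R^d$ is (directionally) monotone if moving one observation in some direction never moves the estimate backwards in that direction. The accuracy attainable by such estimators is studied, with no equivariance or smoothness assumed.

If $d\ge2$ and $m$ of $n$ observations from $N(\theta,I_d)$ may be replaced, every monotone estimator has maximum bias at least $\gamma_d\,m/(n-m+1)$, with an explicit $\gamma_d\ge\sqrt d$. As $n\to\infty$ and $m/n\to\varepsilon$, the projection median of Durocher and Kirkpatrick attains this bound up to a factor $1+O(\varepsilon^2)$ for small $\varepsilon>0$, uniformly in $d$.

For distributions with covariance at most $I_d$, the minimax error of monotone estimators at confidence $1-\delta$ is of order $\sqrt{d/n}+d^{1/4}\sqrt\eta+d^{1/2}\eta$, where $\eta=m/n+\log(1/\delta)/(n\log(ed))$. This holds when $d\le n$ and both $\delta$ and $(m+\log(1/\delta))/n$ are below an absolute constant. Thus no monotone estimator is sub-Gaussian with dimension-free constants. For $d\geq 2$, the only affine equivariant monotone estimators are weighted means.

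*AMS subject classification.* Primary 62F35, 62H12; Secondary 62C20.

*Key words and phrases.* Monotonicity, maximum bias, tail behavior, minimax rate, equivariance.

## 1. Introduction

Let $T$ be a location estimator based on $n$ points in $\mathbf R^d$. When $d=1$, it is natural to ask that $T$ be nondecreasing in each observation, and this costs nothing in robustness. The median has the property, and it minimizes the maximum asymptotic bias among translation equivariant estimators in the contaminated normal model (Huber (1964)). Monotonicity, equivariance and 50% breakdown even characterize it (Bassett (1991)). Trimmed means are monotone as well, and trimming gives optimal deviation bounds under a finite variance.

Ghosh and Sengupta (1999) and Zuo (2000) carried monotonicity over to $\mathbf R^d$. Zuo related it to breakdown points and tail behavior. He pointed to a trade-off among monotonicity, robustness and equivariance, and asked whether a monotone, affine equivariant estimator can have the best breakdown point when $d>1$.

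The answer is no, for an elementary reason given in Section 5. If only rigid-body and scale equivariance are required, directional monotonicity is compatible with the best breakdown point. The breakdown point therefore does not detect the cost of monotonicity itself. This paper determines that cost in terms of bias and tail behavior.

The benchmarks without monotonicity are known. At the normal model with a small fraction $\varepsilon$ of contamination, the halfspace median has error of order $\sqrt{d/n}+\varepsilon$ (Chen, Gao and Ren (2018); see also Chen and Tyler (2002)). Under covariance at most $I_d$, with $m$ points replaced, an error of order
$$\sqrt{d/n}+\sqrt{(m+\log(1/\delta))/n}\tag{1.1}$$
is attainable with probability $1-\delta$ (Lugosi and Mendelson (2019, 2021)). For $m=0$ this is called the sub-Gaussian rate. In both results the dimension enters only the first term.

We show that no monotone estimator has this feature, and we find the rates that hold instead. At the normal model, $\varepsilon$ becomes $\varepsilon\sqrt d$, and the constant in the bias is found exactly to first order in $\varepsilon$ (Theorem 3.1). Under bounded covariance, for $d\le n$ and small $\delta$ and $(m+\log(1/\delta))/n$, the rate is the one in the Summary, including its logarithm (Theorem 4.1). The lower bounds also apply to every truthful aggregation rule under squared distance costs (Remark 2.1).

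Dimension-dependent lower bounds are known for particular estimators. Examples are the spatial median (Lai, Rao and Vempala (2016)) and the coordinatewise median of means (Aden-Ali *et al.* (2026), Theorem 1.4). The closest results for whole classes of estimators are those of Chen and Cherapanamjeri (2023) on affine equivariance and of Iverson *et al.* (2026) on empirical sensitivity. We know of no earlier minimax theory for multivariate monotone estimators.

Section 2 gives definitions and examples. Section 3 treats maximum bias, and Section 4 treats tail behavior. Section 5 returns to affine equivariance.

## 2. Monotonicity of Multivariate Location Estimators

An estimator is a Borel map $T:(\mathbf R^d)^n\to\mathbf R^d$. For data sets $x$ and $y$, let $H(x,y)$ be the number of indices with $x_i\ne y_i$. Events defined below through $H$ are analytic, hence universally measurable. We write $\mathbb S$ for the unit sphere and $du$ for its uniform probability measure. The vectors $g,Z,Z_1,Z_2,\ldots$ are independent $N(0,I_d)$. The letters $c,C$ denote positive absolute constants whose values may change.

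DEFINITION 2.1. $T$ is *monotone* if
$$\langle T(y)-T(x),\,y_i-x_i\rangle\ge0\tag{2.1}$$
whenever $x$ and $y$ differ only in the $i$th point.

Equivalently, $u'T(x_1+c_1u,\ldots,x_n+c_nu)\ge u'T(x)$ for all $u\in\mathbb S$ and $c_i\ge0$. This is the *directional monotonicity* of Ghosh and Sengupta (1999); see Zuo (2000), Remark 2.1.

Zuo's own definition requires $u'T(x)\le u'T(y)$ whenever $u'x_i\le u'y_i$ for all $i$. We call that property *projection monotonicity*. It implies (2.1), so our lower bounds cover both notions.

EXAMPLE 2.1. Applying a univariate monotone estimator to each coordinate gives a monotone estimator. This includes the coordinatewise median, trimmed mean, Hodges-Lehmann estimator and median of means. □

EXAMPLE 2.2. For $1\le k<n/2$ and $s\in\mathbf R^n$, let $t_k(s)$ be the average of the order statistics $s_{(k+1)},\ldots,s_{(n-k)}$. Write $g'x=(g'x_1,\ldots,g'x_n)$ and define
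$$T_k(x)=E\,[\,g\;t_k(g'x)\,].$$
If $y_i-x_i=h$ and the other points agree, then $(g'h)(t_k(g'y)-t_k(g'x))\ge0$. Hence $T_k$ is monotone. It is also permutation invariant and equivariant under translations, orthogonal maps and changes of scale.

For $k=\lfloor(n-1)/2\rfloor$, $t_k$ is the median and $T_k$ is the *projection median* PM of Durocher and Kirkpatrick (2009). See also Basu, Bhattacharya and Talukdar (2012) and Ramsay, Durocher and Leblanc (2021). It is not the median induced by projection depth. □

REMARK 2.1. Suppose that each point is reported by an agent whose cost is the squared distance from $T$ to the agent's true point, plus a payment $\kappa_i$ depending on the reports. Suppose truthful reporting is always optimal. Adding the optimality inequalities for the true points $x_i$ and $y_i$ then gives (2.1). This includes strategyproof rules without payments.

Conversely, $T_k$ is the gradient in $x_i$ of the convex function
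$$\Psi_i(x)=E\int_0^{g'x_i}t_k(g'x_1,\ldots,z,\ldots,g'x_n)\,dz,$$
with $z$ in place $i$. Hence the payments $\kappa_i=2(x_i'T_k-\Psi_i)-\|T_k\|^2$ make it truthful. Both arguments are standard (Rochet (1987)). It follows that Theorems 3.1 and 4.1 hold unchanged for the class of truthful rules with payments. □

## 3. Maximum Bias of Monotone Location Estimators

Let $Y$ consist of at most $m$ fixed points, the remaining points being independent $N(\theta,I_d)$. Define
$$B(T,m)=\sup\|ET(Y)-\theta\|,$$
where the supremum is over $\theta$ and over the positions and values of the fixed points. Put $B(T,m)=\infty$ if $T(Y)$ is not always integrable.

Let $\gamma_d=d/E\|Z\|\ge\sqrt d$. Let $b_{n,m}$ be the expected median of $n-m$ independent standard normal variables together with $m$ copies of $+\infty$.

THEOREM 3.1. *Let $d\ge2$ and $1\le m<n/2$. Then*
$$\gamma_d\,\frac m{n-m+1}\;\le\;\inf_{T\ \mathrm{monotone}}B(T,m)\;\le\;B(\mathrm{PM},m)\;\le\;\gamma_d\sqrt{2/\pi}\;b_{n,m}.$$

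REMARK 3.1. The ratio of the two bounds does not depend on $d$. Let $n\to\infty$ and $m/n\to\varepsilon\in(0,1/2)$, and put $t=\varepsilon/(1-\varepsilon)$. Then $b_{n,m}\to\Phi^{-1}((1+t)/2)$, which is Huber's univariate minimax bias. The ratio tends to
$$\sqrt{2/\pi}\;\Phi^{-1}((1+t)/2)\,/\,t=1+\pi t^2/12+O(t^4).$$
This is below $1.004$ at $\varepsilon=0.1$ and below $1.04$ at $\varepsilon=0.25$. □

The proof has two parts. Integration by parts shows that a single observation has influence of order at least $\sqrt d/n$, wherever the other outliers lie. Monotonicity then forces the influences of $m$ observations to add up. We begin with the second part.

3.1 *Influences add up.* The first lemma resembles the decomposition theorems for strategyproof lotteries of Barberà, Bogomolnaia and van der Stel (1998).

LEMMA 3.1. *Let $d\ge2$ and let $F:\mathbb S\times\mathbb S\to\mathbf R^d$ be bounded. Suppose that $F(Ou,Ov)=OF(u,v)$ for all orthogonal $O$, and that*
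$$u'F(u,v)\ge u'F(w,v),\qquad v'F(u,v)\ge v'F(u,w)\tag{3.1}$$
*for all $u,v,w\in\mathbb S$. Then there are constants $\rho_1,\rho_2$ such that*
$$u'F(u,v)=\rho_1+\rho_2\,u'v,\qquad v'F(u,v)=\rho_2+\rho_1\,u'v .$$

PROOF. Put $e(t)=(\cos t,\sin t,0,\ldots,0)'$. By equivariance there are functions $p,q$ with
$$e(\alpha)'F(e(\alpha),e(\beta))=p(\beta-\alpha),\qquad e(\beta)'F(e(\alpha),e(\beta))=q(\beta-\alpha).$$
By (3.1), the maps $u\mapsto u'F(u,v)$ and $v\mapsto v'F(u,v)$ are support functions of bounded sets. So $p$ and $q$ are Lipschitz.

Fix $t$ at which both are differentiable, and put $f=F(e(0),e(t))$. By (3.1), $p(t-\alpha)-e(\alpha)'f$ is minimal at $\alpha=0$, and $q(\beta)-e(\beta)'f$ is minimal at $\beta=t$. Both minima are zero. Differentiating gives
$$f_1+if_2=p(t)-i\dot p(t)=e^{it}\big(q(t)+i\dot q(t)\big).$$
Hence, almost everywhere,
$$p=q\cos t-\dot q\sin t,\qquad q=p\cos t-\dot p\sin t .$$
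Adding and subtracting shows that the locally Lipschitz functions $(p+q)/(1+\cos t)$ and $(p-q)/(1-\cos t)$ have derivative zero almost everywhere on $(0,\pi)$. Call their constant values $\rho_1+\rho_2$ and $\rho_1-\rho_2$. By continuity, $p=\rho_1+\rho_2\cos t$ and $q=\rho_2+\rho_1\cos t$ on $[0,\pi]$. Every pair $(u,v)$ is an orthogonal image of some $(e(0),e(t))$ with $t\in[0,\pi]$. □

LEMMA 3.2. *Let $d\ge2$ and let $G:(\mathbf R^d)^m\to\mathbf R^d$ be bounded, Borel and monotone. Suppose that, for some $R>0$ and $\rho\in\mathbf R$,*
$$\int u'G(y_1,\ldots,y_{j-1},Ru,y_{j+1},\ldots,y_m)\,du\ge\rho\tag{3.2}$$
*for every $j$ and all values of the other points. Then $\int\sup_y u'G(y)\,du\ge m\rho$.*

PROOF. We use induction on $m$, the case $m=1$ being clear. Replacing $G(y)$ by the Haar average $\int O'G(Oy_1,\ldots,Oy_m)\,dO$ preserves the hypotheses and does not increase the integral in the conclusion. So assume that $G$ is orthogonally equivariant, and let $\|G\|\le B$.

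If $\psi:\mathbf R^d\to\mathbf R^d$ is monotone and $\|\psi\|\le B$, then $\langle\psi(ru)-\psi(z),ru-z\rangle\ge0$ gives
$$u'\psi(ru)\ge u'\psi(z)-2B\|z\|/r,\qquad u\in\mathbb S,\ r>0.\tag{3.3}$$
In particular, $u'\psi(ru)\to\sup_zu'\psi(z)$ as $r\to\infty$.

The vector $\psi(ru)$ need not converge, so let Lim denote the limit along a fixed free ultrafilter on the positive integers. Lim commutes with linear maps and preserves weak inequalities, hence monotonicity. For uniformly bounded, uniformly Lipschitz functions on $\mathbb S$, a finite net shows that Lim is uniform. It then commutes with integration.

Define
$$\phi(u,z)=\mathop{\rm Lim}_{r_{m-1}}\cdots\mathop{\rm Lim}_{r_1}G(r_1u,\ldots,r_{m-1}u,z),\qquad F(u,v)=\mathop{\rm Lim}_s\phi(u,sv).$$
Write $a$ for the first $m-1$ arguments of $G$. Applying (3.3) to one variable at a time gives
$$u'\phi(u,z)=h_z(u):=\sup_au'G(a,z),\qquad v'F(u,v)=\sup_zv'\phi(u,z).$$
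These two identities imply the two inequalities in (3.1). Also $F$ is bounded and equivariant, so Lemma 3.1 applies.

Each $h_z$ is $B$-Lipschitz. The induction hypothesis, applied to $G(\cdot,z)$, gives $\int h_z\,du\ge(m-1)\rho$. Therefore
$$\rho_1=\int u'F(u,v)\,du=\mathop{\rm Lim}_s\int h_{sv}(u)\,du\ge(m-1)\rho .$$

Next put $k_a(v)=\sup_{\|z\|\le R}v'G(a,z)$. This function is $B$-Lipschitz, and $\int k_a\,dv\ge\rho$ by (3.2). By (3.3), $k_a(v)\le v'G(a,sv)+2BR/s$. Let $k$ be the iterated Lim of $k_a$ along $a=(r_1u,\ldots,r_{m-1}u)$. Then $\int k\,dv\ge\rho$ and $k(v)\le v'\phi(u,sv)+2BR/s$ for every $s$. Hence
$$\rho_2=\int v'F(u,v)\,dv\ge\rho .$$

Finally, $\sup_yu'G(y)\ge u'F(u,u)=\rho_1+\rho_2\ge m\rho$ for every $u$. □

3.2 *Proof of Theorem 3.1.* Let $T$ be monotone with $B=B(T,m)<\infty$. Averaging over permutations preserves monotonicity and does not increase $B$, so assume that $T$ is permutation invariant. Put $N=n-m+1$ and
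$$G_\theta(y_1,\ldots,y_m)=ET(y_1,\ldots,y_m,\theta+Z_1,\ldots,\theta+Z_{n-m})-\theta .$$
This map is monotone, symmetric in its arguments, and bounded by $B$.

Fix $a=(y_1,\ldots,y_{m-1})$ and let
$$\beta(\theta)=ET(a,\theta+Z_1,\ldots,\theta+Z_N)-\theta.$$
Then $\|\beta\|\le B$. The expectation exists for every $\theta$ in an exponential family, so it is smooth and may be differentiated under the integral. By symmetry,
$$d+\operatorname{div}\beta(\theta)=N\,E\langle G_\theta(a,\theta+Z),Z\rangle .$$
In particular, $\operatorname{div}\beta$ is bounded. Now let $\theta\sim N(0,\tau^2I_d)$, independently of $Z$. Integration by parts gives $|E\operatorname{div}\beta(\theta)|=\tau^{-2}|E\,\theta'\beta(\theta)|\le B\sqrt d/\tau$. Thus
$$E\langle G_\theta(a,\theta+Z),Z\rangle\ge(d-B\sqrt d/\tau)/N .$$

Apply (3.3) to $\psi=G_\theta(a,\cdot)$ with $u=Z/\|Z\|$, $z=\theta+Z$ and $r=R$. Multiply by $\|Z\|$, which is independent of $u$, and take expectations. If $G$ denotes the average of $G_\theta$ over $\theta$, we obtain
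$$E\|Z\|\int u'G(a,Ru)\,du\;\ge\;\frac{d-B\sqrt d/\tau}N-\frac{2B}R\,E\big[\|Z\|\,\|\theta+Z\|\big].$$
The right side does not depend on $a$. By Lemma 3.2, $B\,E\|Z\|$ is at least $m$ times the right side. Letting $R\to\infty$ and then $\tau\to\infty$ gives $B\ge\gamma_dm/N$.

For the upper bound, take $\theta=0$ by equivariance. For fixed $g$, monotonicity and oddness of the median give $|E\,\mathrm{Med}(g'Y)|\le\|g\|b_{n,m}$. Hence, for $v\in\mathbb S$,
$$v'E\,\mathrm{PM}(Y)\le b_{n,m}E\big[|v'g|\,\|g\|\big]=b_{n,m}\,d\int|v'u|\,du=b_{n,m}\gamma_d\sqrt{2/\pi}.\qquad\square$$

## 4. Tail Behavior of Monotone Location Estimators

Fix an integer $m\ge0$ and $\delta\in(0,1)$, and put $L=\log(1/\delta)$. Let $X$ be a sample of size $n$ from a distribution $P$ with mean $\mu_P$. For a class $\mathcal P$ of distributions, let $r(T,\mathcal P)$ be the infimum of all $r$ such that
$$\Pr\big(\|T(y)-\mu_P\|>r\ \text{ for some $y$ with }H(y,X)\le m\big)\le\delta\quad\text{for all }P\in\mathcal P.\tag{4.1}$$
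When $m=0$, this is an ordinary tail bound. Let $\mathcal N=\{N(\theta,I_d):\theta\in\mathbf R^d\}$, and let $\mathcal P_2$ be the class of distributions with covariance at most $I_d$. The symbol $\asymp$ means equality up to absolute constant factors.

THEOREM 4.1. *There is an absolute constant $c_0>0$ such that the following hold whenever $\delta\le c_0$ and $m+L\le c_0n$.*

(i) *For every $d$,*
$$\inf_{T\ \mathrm{monotone}}r(T,\mathcal N)\;\asymp\;\sqrt{\frac{d+L}n}+\sqrt d\,\frac mn .$$

(ii) *For $d\le n$,*
$$\inf_{T\ \mathrm{monotone}}r(T,\mathcal P_2)\;\asymp\;\sqrt{\frac dn}+d^{1/4}\sqrt\eta+d^{1/2}\eta,\qquad \eta=\frac mn+\frac L{n\log(ed)} .$$

*Each rate is attained by an estimator $T_k$ of Example 2.2, with $k$ depending only on $n,d,m,\delta$.*

REMARK 4.1. Within this range, as $d\to\infty$, monotone estimators can attain the rate (1.1) if and only if $m=O(\sqrt d)$ and $L=O(\sqrt d\log d)$. For example, take $m=0$ and $\delta=e^{-d}$. Then every monotone estimator misses the sub-Gaussian rate by a factor of at least $c\,d^{1/4}/\sqrt{\log d}$, however large $n$ is. □

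4.1 *Lower bounds.* Condition (4.1) says nothing about $T$ on an exceptional event, and truncating $T$ can destroy monotonicity. Also, a covariance bound does not allow outliers at infinity. So Section 3 does not apply, and we use a different argument. Its integration by parts against a smooth prior is the one behind the van Trees inequality (Gill and Levit (1995)).

Call $T$ an *exchangeable monotone rule* if it is drawn from a finite set of monotone maps, independently of all other variables, and its law is unchanged when its arguments are permuted. Composing a monotone estimator with a uniformly random permutation gives such a rule and preserves (4.1). It therefore suffices to treat these rules.

LEMMA 4.1. *Let $1\le s\le q\le N$ be integers and let $\tau=q/(100N)$. For $\theta\in[-\tau,\tau]^d$, $v\in[-1,1]^d$ and $0\le j\le q$, put*
$$W^j=(v+2Z_1,\ldots,v+2Z_j,\ \theta+Z_{j+1},\ldots,\theta+Z_N).$$
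*No exchangeable monotone rule $T$ on $N$ points satisfies, for all such $\theta,v,j$,*
$$\Pr\Big(\|T(y)-\theta\|>\frac{\tau\sqrt d}{10}\ \text{ for some $y$ with }H(y,W^j)<s\Big)\le\frac{s^2}{1000\,q^2}.\tag{4.2}$$

PROOF. Suppose that (4.2) holds. Put $M=2\tau\sqrt d$ and
$$A=\{x:\|T(x)\|>M\},\qquad\chi(x)=\min\{1,H(x,A)/s\},\qquad S=\chi T,$$
where $H(x,\emptyset)=\infty$. Then $\|S\|\le M$.

Let $x$ and $y$ differ only in the $i$th point, with $\chi(y)\ge\chi(x)$, say. Then $\chi(y)-\chi(x)\le1/s$ and
$$S(y)-S(x)=\chi(x)\big(T(y)-T(x)\big)+\big(\chi(y)-\chi(x)\big)T(y).$$
Since $\|T(y)\|\le M$ whenever $\chi(y)>0$, it follows that
$$\langle S(y)-S(x),y_i-x_i\rangle\ge-M\,|\chi(y)-\chi(x)|\,\|y_i-x_i\|.\tag{4.3}$$

Write $S_j=S(W^j)$ and $\chi_j=\chi(W^j)$. Outside the event in (4.2), we have $\chi_j=1$ and $\|S_j-\theta\|\le\tau\sqrt d/10$. Always $\|S_j-\theta\|\le3\tau\sqrt d$. Hence
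$$E\|S_j-\theta\|^2\le0.019\,\tau^2d\le\frac{\tau^2d}{4\pi^2},\qquad E(\chi_j-\chi_{j-1})^2\le\frac1{500\,q^2}.\tag{4.4}$$

Now take $\theta=\tau U$ and $v=V$, where all coordinates of $U$ and $V$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Let $\ell(U)$ have coordinates $\pi\tan(\pi U_a/2)$. Then $E\|\ell(U)\|^2=\pi^2d$, and $E\operatorname{div}f(U)=E\langle f(U),\ell(U)\rangle$ for smooth $f$. In particular, $E\langle U,\ell(U)\rangle=d$.

The function $E[S_j\mid U,V]$ is smooth, being a Gaussian convolution of a bounded function. Compute its divergence in $V$ by differentiating the normal densities. By exchangeability,
$$\frac j2\,E\langle S_j,Z_j\rangle=E\langle S_j,\ell(V)\rangle\le\pi M\sqrt d,\qquad1\le j\le q.\tag{4.5}$$
The same computation in $U$, together with (4.4), gives for $0\le j<q$
$$\tau(N-j)\,E\langle S_j,Z_{j+1}\rangle=E\langle S_j,\ell(U)\rangle=\tau d+E\langle S_j-\theta,\ell(U)\rangle\ge\frac{\tau d}2.\tag{4.6}$$

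From $W^{j-1}$ to $W^j$ only the $j$th point moves. Its displacement is $V-\theta+Z_j$, whose mean squared norm is at most $5d$. Put $a_j=E\langle S_j,V-\theta\rangle$, so that $|a_j|\le2M\sqrt d$. Take expectations in (4.3), and use (4.4)–(4.6) and the Cauchy-Schwarz inequality. This gives
$$\frac d{2N}\le a_j-a_{j-1}+\frac{2\pi M\sqrt d}j+\frac{M\sqrt d}{10q},\qquad 1\le j\le q.$$
Multiply by $j$ and sum. Since $\sum_{j=1}^qj(a_j-a_{j-1})=qa_q-\sum_{j=0}^{q-1}a_j\le4qM\sqrt d$, we get
$$\frac{q^2d}{4N}\le(4+2\pi+0.1)\,qM\sqrt d<0.22\,\frac{q^2d}N,$$
a contradiction. □

PROOF OF THE LOWER BOUNDS IN THEOREM 4.1. In the normal model the sample mean is minimax for the loss $\mathbf 1(\|T-\theta\|>r)$, by Anderson's lemma. So every estimator satisfies
$$r(T,\mathcal P_2)\ge r(T,\mathcal N)\ge c\sqrt{(d+L)/n}.\tag{4.7}$$

(i) If $m\le1$, (4.7) suffices. Otherwise apply Lemma 4.1 with $N=n$ and $s=q=\lfloor m/2\rfloor$. Every $y$ in (4.2) is within distance $m$ of the normal sample $W^0$. For $\delta\le10^{-3}$, this gives $r(T,\mathcal N)\ge q\sqrt d/(1000n)$.

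(ii) For a small absolute constant $c_1$, let
$$q=\max\big\{\lfloor m/102\rfloor,\ \lfloor c_1L/\log(ed)\rfloor\big\}.$$
Then $q\le n$ and $q+1\ge cn\eta$. If $q<\sqrt d$, then $\eta\le C\sqrt d/n$, and (4.7) suffices because $d\le n$. So let $q\ge\sqrt d$, and put
$$N=\min\{n,\lceil q\sqrt d\,\rceil\},\qquad p=N/n,\qquad b=(2p)^{-1/2},\qquad \tau=q/(100N).$$
Note that $q\le N\le2q\sqrt d\le2q^2$. The rule
$$T^*(w_1,\ldots,w_N)=T(bw_1,\ldots,bw_N,0,\ldots,0)/(bp)$$
is exchangeable and monotone.

Take $\theta,v$ as in Lemma 4.1 and $0\le\beta\le q/(4000Nd)$. Let $P$ be the mixture of the point mass at $0$, $N(b\theta,b^2I_d)$ and $N(bv,4b^2I_d)$, with weights $1-p$, $p(1-\beta)$ and $p\beta$.

We check that $P\in\mathcal P_2$. Let $u\in\mathbb S$. If $N<n$, then $\|\theta\|\le1/100$, so
$$E(u'X_1)^2\le pb^2\{1+10^{-4}+\beta(4+d)\}\le1.$$
If $N=n$, then $p=1$ and $E(u'X_1-bu'\theta)^2\le b^2\{1+\beta(4+4d)\}\le1$. In both cases the variance of $u'X_1$ is at most one. Moreover,
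$$\|\mu_P/(bp)-\theta\|=\beta\|v-\theta\|\le\tau\sqrt d/20 .$$

Suppose that (4.1) holds with $r=bp\,\tau\sqrt d/20$. Then $\|T^*(y)-\theta\|>\tau\sqrt d/10$ implies $\|T(by,0,\ldots,0)-\mu_P\|>r$. We show that $T^*$ satisfies (4.2), in each of the two cases in the definition of $q$.

*Case $102q\le m$.* Take $s=q$ and $\beta=0$. Let $J\sim\mathrm{Bin}(n,p)$ be independent of the $Z_i$. Up to order, which is immaterial for an exchangeable rule,
$$X=(b(\theta+Z_1),\ldots,b(\theta+Z_J),0,\ldots,0)$$
is a sample from $P$. By Chebyshev's inequality, $\Pr(|J-N|>100q)\le2\cdot10^{-4}$. If $|J-N|\le100q$ and $H(y,W^j)<q$, then $(by,0,\ldots,0)$ is within distance $102q\le m$ of $X$. So the probability in (4.2) is at most $\delta+2\cdot10^{-4}\le10^{-3}$.

*Case $q\log(ed)\le c_1L$.* Take $s=1$ and, for the given $j$, take $\beta=j/(4000Nd)$. Consider the event that the three components of $P$ contribute exactly $n-N$, $N-j$ and $j$ points. Stirling's formula gives $\Pr(\mathrm{Bin}(n,N/n)=N)\ge c/\sqrt N$. For $j\ge1$,
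$$\Pr(\mathrm{Bin}(N,\beta)=j)\ge(N\beta/j)^je^{-2N\beta}\ge(4000ed)^{-j},$$
and the final bound also holds for $j=0$. Given the event, the sample is distributed as $(bW^j,0,\ldots,0)$ up to order. So the probability in (4.2) is at most $C\sqrt N(4000ed)^qe^{-L}$. Since $N\le2q^2$, this is at most $10^{-3}q^{-2}$ when $c_1$ is small enough.

Both cases contradict Lemma 4.1. Therefore
$$r(T,\mathcal P_2)\ge\frac{bp\,\tau\sqrt d}{20}=\frac{q\sqrt d}{2000\sqrt{2nN}}\ge c\max\Big\{\sqrt d\,\frac qn,\ d^{1/4}\sqrt{\frac qn}\Big\}.$$
Since $q\ge cn\eta$, this and (4.7) give the result. □

4.2 *Upper bounds.* Bounding the error of each projection separately would lose a power of $d$ in part (ii). We use instead the fact that $T_k$ is a weighted mean, which Durocher, Leblanc and Skala (2017) showed for the projection median. We compare it with a radially truncated mean, of the kind used by Catoni and Giulini (2018). For $\lambda>0$ and $z\in\mathbf R^d$, write $\bar z=z\min\{1,\lambda/\|z\|\}$.

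LEMMA 4.2. *If $\sum_i\|\bar x_i\|^2\le k\lambda^2/2$, then $(n-2k)T_k(x)=\sum_ic_i\bar x_i$ for some numbers $c_i$ with $|c_i-1|\le1$ and $\sum_i|c_i-1|\le3k$.*

PROOF. Break ties by index, and let $w_i$ be the probability that $g'x_i$ is retained by the trimming. Then $\sum_i(1-w_i)=2k$. The function $g\mapsto(n-2k)t_k(g'x)$ is Lipschitz, and its gradient is almost everywhere the sum of the retained $x_i$. Gaussian integration by parts gives $(n-2k)T_k(x)=\sum_iw_ix_i$.

Put $c_i=w_i\max\{1,\|x_i\|/\lambda\}$. At most $k/2$ points have norm above $\lambda$. So both claims follow once we show that $w_i\le2\lambda/\|x_i\|$ whenever $\|x_i\|>2\lambda$.

If $g'x_i$ is retained, at least $k$ indices $j$ satisfy $|g'x_j|\ge|g'x_i|$, and at least $k/2$ of them have $x_j=\bar x_j$. Hence $|g'x_i|\le\|Ag\|$, where
$$A=\Big(\frac2k\sum_j\bar x_j\bar x_j'\Big)^{1/2},\qquad\operatorname{tr}A^2\le\lambda^2.$$
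Write $g=\xi x_i/\|x_i\|+g_\perp$, with $\xi\sim N(0,1)$ independent of $g_\perp$. Retention then implies $|\xi|(\|x_i\|-\lambda)\le\|Ag_\perp\|$. Since $\Pr(|\xi|\le t)\le t$,
$$w_i\le\frac{E\|Ag_\perp\|}{\|x_i\|-\lambda}\le\frac{2\lambda}{\|x_i\|}.\qquad\square$$

We use three standard inequalities for i.i.d. vectors $Y_1,\ldots,Y_n$ and countable classes of functions $f$. The first two follow from Theorems 12.5 and 6.12 of Boucheron, Lugosi and Massart (2013). The third follows from Theorem 5.1.1 of Tropp (2015).

(A) If $|f|\le b$ and $\operatorname{Var}f(Y_1)\le\sigma^2$ for all $f$, then $D=\sup_f|n^{-1}\sum_if(Y_i)-Ef(Y_1)|$ satisfies $D\le2ED+C(\sigma\sqrt{z/n}+bz/n)$ with probability at least $1-e^{-z}$.

(B) If $0\le f\le1$ for all $f$, then $Q=\sup_f\sum_if(Y_i)$ satisfies $\Pr(Q\ge z)\le(eEQ/z)^z$ for $z\ge EQ$.

(C) If $\|Y_1\|\le\lambda$ and $EY_1Y_1'\preceq I_d$, then $E\|\sum_iY_iY_i'\|_{\rm op}\le2n+\lambda^2\log d$.

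PROOF OF THE UPPER BOUNDS IN THEOREM 4.1. By equivariance, assume $\mu_P=0$. Taking $c_0$ small ensures that $n\ge12$.

(i) Take $k=\lfloor n/4\rfloor$, so that $m\le k/2$ for small $c_0$. We have $\|E[gf(g)]\|^2\le Ef(g)^2$ for every square integrable $f$. Also $t_k$ is odd and $(n-2k)^{-1/2}$-Lipschitz. Hence $T_k$ is $\sqrt{2/n}$-Lipschitz in the norm $\|x\|_F=(\sum_i\|x_i\|^2)^{1/2}$, and the Gaussian Poincaré inequality gives $E\|T_k(X)\|^2\le2d/n$. By Gaussian concentration, with probability at least $1-\delta$,
$$\|T_k(X)\|\le C\sqrt{(d+L)/n},\qquad\|X\|_F\le C\sqrt{nd}.$$

If $s,\tilde s\in\mathbf R^n$ differ in at most $m$ entries, then $s_{(i-m)}\le\tilde s_{(i)}\le s_{(i+m)}$ for $k<i\le n-k$. Thus
$$|t_k(\tilde s)-t_k(s)|\le\frac{m\,(s_{(n-k+m)}-s_{(k+1-m)})}{n-2k}\le\frac{2m\|s\|}{(n-2k)\sqrt{k-m}}.$$
So $\|T_k(y)-T_k(X)\|\le Cmn^{-3/2}\|X\|_F$ whenever $H(y,X)\le m$. This proves (i).

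(ii) Let $K$ be a large absolute constant, let $c_0\le1/K$, and put
$$p=\min\{1,K(d/n+\sqrt d\,\eta)\},\qquad k=\lceil pn/4\rceil,\qquad\lambda=\sqrt{Kd/p},\qquad Y_i=\bar X_i .$$
Then
$$pn\ge d,\qquad m+L\le2pn/K,\qquad k\le pn,\qquad n-2k\ge n/3.$$
If $p<1$, then $\lambda\eta\le d^{1/4}\sqrt\eta$. If $p=1$, then $\lambda\eta=\sqrt{Kd}\,\eta$. So it suffices to bound the error by $C(\sqrt p+\lambda\eta)$.

By Bernstein's inequality, $\sum_i\|Y_i\|^2/\lambda^2\le2pn/K+CL$ with probability at least $1-\delta/3$, where $C$ does not depend on $K$. Fix $K$ so large that this bound plus $m$ is at most $k/2$. On this event, Lemma 4.2 applies to every $y$ with $H(y,X)\le m$.

Put $t=p^{-1/2}$ and $f(s)=s+(|s|-t)_+$. Then $c_is\le f(s)+t|c_i-1|$ and $|f(s)|\le2|s|$. Consequently
$$(n-2k)\|T_k(y)\|\le3kt+4m\lambda+\sup_{u\in\mathbb S}\sum_if(u'Y_i).\tag{4.8}$$
The first two terms are at most $4n(\sqrt p+\lambda\eta)$. For the third, let $a=\lambda d^{-1/4}\ge t$, and let $f_a(s)$ be the value of $f$ at the point of $[-a,a]$ nearest to $s$. Since $f$ is $2$-Lipschitz,
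$$f(s)\le f_a(s)+2(|s|-a)_+ .\tag{4.9}$$
We bound the two parts separately. Suprema over $\mathbb S$ may be taken over a countable dense subset.

*The bounded part.* We have $E(u'Y_1)^2\le1$ and
$$|Eu'Y_1|\le E\big[|u'X_1|\,\mathbf 1(\|X_1\|>\lambda)\big]\le\sqrt d/\lambda\le\sqrt p .$$
Also $f_a(s)\le s+2(|s|-t)_+\le s+s^2/(2t)$, so $Ef_a(u'Y_1)\le2\sqrt p$.

The function $f_a$ is $2$-Lipschitz, vanishes at $0$, and is bounded by $2a$. For the class of functions $f_a(u'\,\cdot)$, symmetrization and contraction give $ED\le C\sqrt{d/n}$. By (A), with probability at least $1-\delta/3$,
$$\sup_u\frac1n\sum_if_a(u'Y_i)\le C\Big(\sqrt p+\sqrt{\frac{d+L}n}+\frac{\lambda L}{nd^{1/4}}\Big)\le C(\sqrt p+\lambda\eta).$$

*The remainder.* Let $Q=\sup_u\sum_i(|u'Y_i|-a)_+/\lambda$, whose summands lie in $[0,1]$. By the inequality $(|s|-a)_+\le s^2/(4a)$, by (C), and since $pn\ge d$,
$$EQ\le\frac{2n+\lambda^2\log d}{4a\lambda}\le d^{-3/4}\,pn\log(ed).$$
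Take $z=C_1\{pn/\sqrt d+L/\log(ed)\}$. For a large absolute constant $C_1$, we have $eEQ/z\le(ed)^{-1/8}$. By (B), $\Pr(Q\ge z)\le e^{-C_1L/8}\le\delta/3$. When $Q<z$, we have $\lambda Q/n\le C(\sqrt p+\lambda\eta)$.

Inserting both bounds into (4.8) and (4.9) completes the proof. □

## 5. Monotonicity, Equivariance and Breakdown Points

We now answer the question in Section 5.2 of Zuo (2000). The argument is elementary. It is close to the classical characterization of the mean among affine equivariant estimators computed coordinatewise (Obenchain (1971)).

THEOREM 5.1. *Let $d\ge2$. Suppose that $T$ is projection monotone, or that $T$ is monotone and affine equivariant. Then $T(x)=T(0)+\sum_iw_ix_i$ for constants $w_i\ge0$. In particular, if $T$ is translation equivariant, one replaced point can carry it to infinity.*

PROOF. Suppose first that $T$ is monotone and affine equivariant. Let one point move by $h\ne0$, and let $\Delta$ be the resulting change in $T$. Then $\langle A\Delta,Ah\rangle\ge0$ for every nonsingular $A$. Letting $A\to uu'$ gives $(u'\Delta)(u'h)\ge0$. So $u'\Delta\ge0$ when $u'h>0$, and by continuity in $u$ also when $u'h=0$. Moving the points one at a time shows that $T$ is projection monotone.

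Now let $T$ be projection monotone, and subtract $T(0)$. Then $u'T(x)$ is a nondecreasing function of $(u'x_1,\ldots,u'x_n)$ alone. Thus the $a$th coordinate of $T$ is a nondecreasing function $f_a$ of the $a$th coordinates of the data, with $f_a(0)=0$.

For $a\ne b$, the choice $u=(e_a+e_b)/\sqrt2$ shows that $f_a(s)+f_b(t)$ depends only on $s+t$. Hence
$$f_a(s)+f_b(t)=f_a(s+t)=f_b(s+t).$$
So the $f_a$ coincide and are additive. Being nondecreasing, they are linear with nonnegative coefficients. Translation equivariance forces $\sum_iw_i=1$. □

REMARK 5.1. After $k$ points of $x$ are replaced, $|t_k|$ of the projected data is still at most $\max_i|g'x_i|$, so $T_k$ stays bounded. Thus PM is monotone, rigid-body and scale equivariant, and has replacement breakdown point $\lfloor(n+1)/2\rfloor/n$. This is the highest value possible under translation equivariance (Lopuhaä and Rousseeuw (1991)). The estimators attaining our upper bounds all have these equivariance properties. Once monotonicity is imposed, rigid-body and scale equivariance therefore cost nothing further in the rates. □

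REMARK 5.2. We have not determined the exact minimax bias at a fixed contamination level, where the small gap of Remark 3.1 remains. Nor have we determined the bounded covariance rate for $d>n$. The notions of monotonicity that Ghosh and Sengupta (1999) base on contractions are not treated here. □
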